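\documentclass[11pt,leqno]{article}
\usepackage{mathpazo,amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\setlist[enumerate]{label={\rm(\roman*)}}

\newcommand{\RR}{\mathbb R}
\newcommand{\GG}{\mathcal G}
\newcommand{\ball}{\operatorname{ball}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\menge}[2]{\big\{#1~\big|~#2\big\}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Subgradient projectors with the decreasing property}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

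\begin{abstract}\noindent
A convex function has the decreasing property if its subgradient projector
never increases its value. We ask what this property implies for Polyak's
algorithm, which in general needs on the order of $\eps^{-2}$ steps to reach
accuracy $\eps$, even in the plane.

We prove that in $\RR^d$ the number of steps drops to $O(\log^d(1/\eps))$,
with a constant that depends only on $d$. No smoothness, error bound or Slater
point is assumed. The exponent $d$ is optimal in every dimension. A
polylogarithmic bound persists if a step may increase the value by a bounded
factor. For seminorms on Hilbert space, the decreasing property forces linear
convergence with the sharp rate $\sqrt8/3$.
\end{abstract}

\noindent\textbf{Keywords:} convex feasibility, decreasing property,
iteration complexity, Polyak step size, subgradient projector.

\section{Introduction}

Our standing assumptions are that $X$ is a real Hilbert space and that
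\begin{equation}
\boxed{\text{$f\colon X\to\RR$ is continuous and convex, with
$C=\menge{x\in X}{f(x)\le0}$ nonempty.}}
\end{equation}
We work with the set-valued \emph{subgradient projector}
\begin{equation}
\boxed{\GG x=\Big\{x-\frac{f(x)}{\|s\|^2}s~\Big|~s\in\partial f(x)\Big\}
\ \text{ if $x\notin C$},\qquad \GG x=\{x\}\ \text{ if $x\in C$.}}
\end{equation}
An \emph{orbit} is a sequence with $x_0\notin C$ and $x_{k+1}\in\GG x_k$. Let
$s_k$ be the subgradient used at $x_k\notin C$, let $L$ be an upper bound for
the norms $\|s_k\|$, and put $R=d_C(x_0)$. For $0<\eps<1$, we are interested in
\begin{equation}
\boxed{N=\min\menge{k}{f(x_k)\le\eps LR}.}
\end{equation}

Polyak's argument \cite{Polyak} gives $N\le\eps^{-2}$. Faster rates are usually
derived from smoothness or from an error bound, and they deteriorate with the
constants in these hypotheses; see \cite{He} and \cite{Wang} for recent tight
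results. Fixing the dimension does not by itself improve on $\eps^{-2}$
(Example~\ref{ex:lines}), except on the real line. There the algorithm is
Newton's method, and the inequality
$f(x_{k+1})/f(x_k)+|s_{k+1}|/|s_k|\le1$ (see Radzik \cite{Radzik} or
\cite[Lemma~3.1]{DKNV}) yields $N=O(1+\log(1/\eps))$ for every $f$.

The operator $\GG$ itself was studied by Pauwels \cite{Pauwels} and by
Bauschke, Wang, Wang and Xu \cite{BWWX,BWWX2}. Following
\cite[Section~9]{BWWX}, $f$ has the \emph{decreasing property} if
\begin{equation}
(\forall x\in X)\quad \sup f(\GG x)\le f(x).
\end{equation}
It is shown in \cite{BWWX} that this always holds on the real line, that it
holds for $|x_1|^p+|x_2|^p$, and that it can fail in the plane. As far as we
know, its effect on the algorithm has not been investigated.

\emph{Our goal is to determine how fast Polyak's algorithm must be when $f$ has
the decreasing property and nothing else is known about $f$.}

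Let $W_d(\eps)$ be the largest value of $N$ over all functions on $\RR^d$ with
the decreasing property, all orbits, and all admissible $L$.

\begin{theorem}[main result]\label{t:main}
For every $d\ge1$ there exist $a_d>0$ and $b_d>0$ such that, for all
sufficiently small $\eps$,
\begin{equation}
a_d\left(\frac{\log(1/\eps)}{\log\log(1/\eps)}\right)^{d}
\le W_d(\eps)\le b_d\big(\log(1/\eps)\big)^d.
\end{equation}
\end{theorem}

The upper bound extends the one-dimensional estimate to all dimensions. The
lower bound shows that, for $d\ge2$, there is no uniform linear rate.

Some ingredients of the proof have precedents. Goffin \cite{Goffin} related
finite termination of the relaxation method for linear inequalities to the
obtuseness of the feasible set. A ball in the target set is the classical way
to bound the length of a Fej\'er monotone sequence \cite[Chapter~5]{BC}, and
common directions of progress are used to bound the length of steepest descent
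curves \cite{MP}. Our set $C$ may have empty interior. The balls will be
produced by the decreasing property, and the main work is to pass from the
length of an orbit to the number of its steps.

Section~\ref{s:prelim} contains auxiliary results, and
Section~\ref{s:examples} contains examples. Balls in sublevel sets are found in
Section~\ref{s:balls}. They give a polylogarithmic bound under a weaker
hypothesis in Section~\ref{s:polylog}. The two halves of Theorem~\ref{t:main}
are proved in Sections~\ref{s:upper} and~\ref{s:lower}.
Section~\ref{s:norms} treats seminorms. Standard convex analysis, as in
\cite{BC,HUL}, is used freely, and all balls are closed.

\section{Preliminary results}\label{s:prelim}

Given an orbit and $k<N$, write
\begin{equation}
f_k=f(x_k),\qquad r_k=\frac{f_k}{\|s_k\|},\qquad n_k=\frac{s_k}{\|s_k\|},
\qquad\text{so that}\quad x_{k+1}=x_k-r_kn_k.
\end{equation}

\begin{fact}[Polyak]\label{f:basic}
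Let $k<N$ and $z\in X$. Then:
\begin{enumerate}
\item\label{f:1} $\scal{n_k}{z-x_k}\le\big(f(z)/f_k-1\big)r_k$.
\item\label{f:2} $\|x_{k+1}-z\|^2\le\|x_k-z\|^2+\big(2f(z)/f_k-1\big)r_k^2$.
\item\label{f:3} $r_k>\eps R$, $\ \eps LR<f_k\le LR$,
$\ \sum_{j<N}r_j\le R/\eps$, and $N\le\eps^{-2}$.
\end{enumerate}
\end{fact}
\begin{proof}
\ref{f:1} is the subgradient inequality, and \ref{f:2} follows by expanding the
square. Taking $z=P_Cx_0$ gives $\sum_{j<N}r_j^2\le R^2$. Together with
$r_j\ge f_j/L>\eps R$, this yields \ref{f:3}.
\end{proof}

\begin{fact}[John]\label{f:john}
A compact convex set $K\subseteq\RR^d$ whose width is at least $w>0$ in every
direction contains a ball of radius $w/(2d)$.
\end{fact}
\begin{proof}
By \cite{John}, $K$ contains an ellipsoid whose dilation by the factor $d$ about
its centre contains $K$. Its shortest semiaxis is therefore at least $w/(2d)$.
\end{proof}

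Vectors in an open halfspace with pairwise nonpositive inner products are
linearly independent. We need a stable form of this classical fact.

\begin{lemma}\label{l:obtuse}
Let $\beta>0$, let $e\in\RR^d$ with $\|e\|\le1$, and let
$\omega_1,\dots,\omega_q\in\RR^d$ be unit vectors such that
$\scal{\omega_i}{e}\ge\beta$ for all $i$ and
$\scal{\omega_i}{\omega_j}\le\beta^2/2$ for $i\ne j$. Then $q\le d$. If $q=d$,
then
\begin{equation}\label{e:frame}
(\forall y\in\RR^d)\quad\max_i|\scal{\omega_i}{y}|\ge\beta\|y\|/2.
\end{equation}
\end{lemma}
\begin{proof}
Let $y=\sum_ic_i\omega_i$. Put $y_\pm=\sum_ic_i^\pm\omega_i$ and
$a_\pm=\sum_ic_i^\pm$. Then $\|y_\pm\|\ge\beta a_\pm$, and so
\[
\|y\|^2=\|y_+-y_-\|^2\ge\beta^2(a_+^2+a_-^2-a_+a_-)
\ge\tfrac14\beta^2\Big(\sum_i|c_i|\Big)^2.
\]
Thus the $\omega_i$ are independent. If $q=d$, then every $y$ has this form, and
\eqref{e:frame} follows from
$\|y\|^2\le(\sum_i|c_i|)\max_i|\scal{\omega_i}{y}|$.
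\end{proof}

\section{Examples}\label{s:examples}

\begin{example}\label{ex:isotone}
Suppose that any two subgradients of $f$, at the same or at different points,
have a nonnegative inner product. Then $f$ has the decreasing property. This
covers convex functions on $\RR^d$ that are nondecreasing in each variable, and
convex functions of a symmetric matrix that are nondecreasing in the L\"owner
order.
\end{example}
\begin{proof}
If $y\in\GG x$ and $u\in\partial f(y)$, then
$f(x)\ge f(y)+\scal{u}{x-y}\ge f(y)$.
\end{proof}

In Theorem~\ref{t:main} it is not enough that $f$ decreases along the orbit
under consideration.

\begin{example}\label{ex:lines}
Let $\eps<1/2$, let $C_1,C_2$ be lines through the origin of $\RR^2$ at an acute
angle $\varphi$ with $\sin\varphi=2\eps$, and let $f=\max\{d_{C_1},d_{C_2}\}$.
The orbit of a unit vector in $C_1$ consists of alternating projections, so
$f(x_k)=\sin\varphi\cos^k\varphi$ and $L=R=1$. Hence $(1-4\eps^2)^N\le1/4$,
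which gives $N\ge3/(16\eps^2)$.
\end{example}

Nor can the dependence on the dimension be removed.

\begin{example}
The function $f\colon x\mapsto\max_{i\le d}x_i$, familiar from lower complexity
bounds, is covered by Example~\ref{ex:isotone}. Start at $(1,\dots,1)$ and use
coordinate vectors as subgradients. Each step sets one coordinate to zero,
$L=1$, and $R=\sqrt d$. Hence $W_d(\eps)\ge d$ whenever $d<\eps^{-2}$.
\end{example}

\section{Balls in sublevel sets}\label{s:balls}

In Sections~\ref{s:balls}--\ref{s:upper} we suppose that, for some $A\ge1$,
\begin{equation}\label{e:A}
\boxed{X=\RR^d\quad\text{and}\quad(\forall x\in X\smallsetminus C)\quad
\sup f(\GG x)\le Af(x).}
\end{equation}
The decreasing property is the case $A=1$. We put
\begin{equation}
\alpha=\frac1{600d},\qquad\beta=\frac{\alpha}{10A},\qquad
\theta=\frac{\beta^4}{4},\qquad\ell=1+\log_2(1/\eps).
\end{equation}
Constants implied by $O(\cdot)$ depend only on $d$ and $A$. The next result is
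the only place where \eqref{e:A} is used at points outside the orbit.

\begin{proposition}\label{p:ball}
Let $t=f(x)>0$, and let $D$ be the distance from $x$ to $\{f\le t/8\}$. Then
$K=\ball(x;D)\cap\{f\le2At\}$ contains a ball of radius $\alpha D$.
\end{proposition}
\begin{proof}
The function $z\mapsto f(x+Dz)/t$ also satisfies \eqref{e:A}, so we may take
$x=0$ and $t=D=1$. Then $f\ge1/8$ on $\ball(0;1)$. Let $m$ be a unit vector, and
let $w$ be the width of $K$ in the direction $m$. By Fact~\ref{f:john}, it
suffices to show that $w\ge1/288$. We may suppose that $w\le1/32$.

For $z\in\ball(0;1)$, put $\mu(z)=\max\{1,f(z)-1\}$. Convexity gives
$z/\mu(z)\in K$, and hence $\scal mz\le\mu(z)/32$. Now let $z$ minimize
$f-8\scal m\cdot+4\|\cdot\|$ over $\ball(0;1)$. Comparison with the origin yields
\[
f(z)+4\|z\|\le1+\mu(z)/4.
\]
This rules out $f(z)\ge2$. Thus $\mu(z)=1$, $z\in K$ and $\|z\|<1/2$. By
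Fermat's rule there is $u\in\partial f(z)$ with $\|u-8m\|\le4$. In particular,
$\|u\|\le12$ and $\scal um\ge4$.

The step from $z$ with the subgradient $u$ has length $f(z)/\|u\|\ge1/96$. By
\eqref{e:A} and convexity, $z'=z-u/(96\|u\|)$ satisfies $f(z')\le Af(z)\le2A$.
Therefore $z'\in K$ and $w\ge\scal m{z-z'}\ge1/288$.
\end{proof}

\section{A polylogarithmic bound}\label{s:polylog}

Fix an orbit. An \emph{interval} is a possibly empty set of consecutive indices
$[a,c)\subseteq[0,N)$. Its \emph{length} is $\lambda(a,c)=\sum_{a\le k<c}r_k$. A
nonempty interval $[a,c)$ is called
\begin{itemize}
\item a \emph{block} if $f_k\ge f_a/2$ for all $k\in[a,c)$;
\item a \emph{run} if there is $e$ with $\|e\|\le1$ and $\scal{n_k}e\ge\beta$
for all $k\in[a,c)$.
\end{itemize}
By Fact~\ref{f:basic}\ref{f:3}, taking maximal blocks from left to right
partitions any interval into at most $\ell$ blocks. If $[j,k)$ is contained in a
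run with vector $e$, then
\begin{equation}\label{e:drift}
\beta\lambda(j,k)\le\scal{x_j-x_k}e\le\|x_j-x_k\|\le\lambda(j,k).
\end{equation}

\begin{lemma}\label{l:runs}
Every block can be partitioned into $O(1)$ runs.
\end{lemma}
\begin{proof}
Let $[a,c)$ be a block. Proposition~\ref{p:ball}, applied at $x_a$, provides $D$
and a ball $\ball(p;\alpha D)$. Fact~\ref{f:basic}\ref{f:2}, with $z$ the point
of $\{f\le f_a/8\}$ nearest to $x_a$, gives $\sum_{a\le k<c}r_k^2\le2D^2$. For
$k\in[a,c)$, Fact~\ref{f:basic}\ref{f:1} with $z=p+\alpha Dn_k$ gives
\begin{equation}\label{e:aim}
\scal{n_k}{x_k-p}\ge\alpha D-(4A-1)r_k.
\end{equation}
Hence $\|x_{k+1}-p\|^2\le\|x_k-p\|^2-2\alpha Dr_k+8Ar_k^2$. Summing, we find that
\[
\|x_k-p\|^2+2\alpha D\lambda(a,k)\le17AD^2\qquad(a\le k\le c).
\]
So $\|x_k-p\|\le5AD$ and $\lambda(a,c)=O(D)$.

Going from left to right, remove alternately a maximal (possibly empty) interval
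of length at most $\beta D$ and a single index. Each complete pair has length
greater than $\beta D$, so there are $O(1)$ parts. A single index $k$ is a run,
with $e=n_k$. If one of the other parts starts at $b$ and contains $k$, then
\eqref{e:aim} gives $\scal{n_k}{x_b-p}\ge\alpha D-4A\beta D\ge\alpha D/2$. This
part is thus a run, with $e=(x_b-p)/(5AD)$.
\end{proof}

The steps of a run may have very different lengths. We control how deeply these
scales can be nested.

\begin{definition}
A \emph{chain of size $q\ge1$} in $[a,c)$ is a tuple $(j_1,\dots,j_q;k)$ with
$a\le j_1<\dots<j_q<k\le c$ such that each $[j_i,k)$ is a block and
$\lambda(j_{i+1},k)\le\theta\lambda(j_i,k)$ for $i<q$. The \emph{depth} of an
interval is the largest size of a chain in it. The empty interval has depth $0$.
\end{definition}

A nonempty interval has positive depth, since $(k;k+1)$ is a chain.

\begin{lemma}\label{l:depth}
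If $(j_1,\dots,j_q;k)$ is a chain in a run, then its \emph{directions}
$\omega_i=(x_{j_i}-x_k)/\|x_{j_i}-x_k\|$ satisfy the hypotheses of
Lemma~\ref{l:obtuse}. In particular, a run has depth at most $d$.
\end{lemma}
\begin{proof}
By \eqref{e:drift}, $\scal{\omega_i}e\ge\beta$. Let $j<l$ be two of the indices
$j_i$, and put $u=x_j-x_k$ and $v=x_l-x_k$. Since $[j,k)$ is a block, summing
Fact~\ref{f:basic}\ref{f:2} with $z=x_j$ over $[l,k)$ gives
$\|u\|^2\le\|u-v\|^2+3\lambda(l,k)^2$. Using \eqref{e:drift} again, we obtain
\[
\scal uv\le2\lambda(l,k)^2\le2\theta\lambda(j,k)\lambda(l,k)
\le2\theta\beta^{-2}\|u\|\|v\|=\tfrac12\beta^2\|u\|\|v\|.\qedhere
\]
\end{proof}

We next cut a block $[b,c)$ into \emph{pieces}. Put $b_0=b+1$. As long as
$b_i\le c$, define
\begin{equation}
\rho_i=\lambda(b,b_i),\qquad
c_i=\max\menge{k}{b_i\le k\le c,\ \lambda(b_i,k)\le\theta\rho_i},\qquad
b_{i+1}=c_i+1.
\end{equation}
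The $i$th piece is the possibly empty interval $[b_i,c_i)$, and $\rho_i$ is its
\emph{scale}. The block is the disjoint union of the sets
$\{b_i-1\}\cup[b_i,c_i)$. Moreover,
\begin{equation}\label{e:scales}
\rho_{i+1}>(1+\theta)\rho_i\quad\text{and}\quad\eps R\le\rho_i\le R/\eps,
\end{equation}
so a block has $O(\ell)$ pieces.

\begin{lemma}\label{l:count}
The following hold:
\begin{enumerate}
\item\label{c:1} If a piece of the block $[b,c)$ has depth $q$ and scale $\rho$,
then the block contains a chain $(b,j_2,\dots,j_{q+1};k)$ with
$\lambda(b,k)\le2\rho$.
\item\label{c:2} An interval of depth at most $q\le d$ has $O(\ell^{2q})$
elements.
\item\label{c:3} If $A=1$, then an interval of depth at most $q\le d$ that is
contained in a block has $O(\ell^q)$ elements.
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{c:1}: Let $[b_i,c_i)$ be the piece. If $q=0$, take $(b;b_i)$. Otherwise let
$(j_2,\dots,j_{q+1};k)$ be a chain in the piece. Then
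$\lambda(j_2,k)\le\theta\rho$ and $\rho\le\lambda(b,k)\le(1+\theta)\rho$, so we
may put $b$ in front of it.

\ref{c:2}: We use induction on $q$, the case $q=0$ being clear. The interval
splits into at most $\ell$ blocks, each with $O(\ell)$ pieces. By \ref{c:1}, the
pieces have depth at most $q-1$.

\ref{c:3}: Now $(f_k)$ is nonincreasing, so every nonempty subinterval of a block
is a block. The splitting into blocks in \ref{c:2} is then unnecessary.
\end{proof}

\begin{theorem}[bounded increase]\label{t:A}
Under \eqref{e:A}, every orbit satisfies $N=O(\ell^{2d+1})$.
\end{theorem}
\begin{proof}
By Lemma~\ref{l:runs}, $[0,N)$ splits into $O(\ell)$ runs. Apply
Lemma~\ref{l:depth} and Lemma~\ref{l:count}\ref{c:2} to each of them.
\end{proof}

\section{The upper bound in Theorem~\ref{t:main}}\label{s:upper}

When $A=1$, the preceding argument gives $O(\ell^{d+1})$. To save one more
factor, we show that only $O(\ell)$ of the $O(\ell^2)$ pieces have the largest
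possible depth. Such a piece marks an approximate vertex of a sublevel set, and
the orbit cannot meet the same kind of vertex at two well separated levels.

\begin{theorem}\label{t:upper}
If $f\colon\RR^d\to\RR$ has the decreasing property, then every orbit satisfies
$N=O(\ell^d)$.
\end{theorem}
\begin{proof}
Partition $[0,N)$ into maximal blocks from left to right, and partition each of
these into $O(1)$ runs. The \emph{level} of a run is the value $t$ of $f$ at the
first index of the maximal block containing it. On the run we have
$t/2\le f_k\le t$, and the level drops by a factor greater than $2$ from one
maximal block to the next. Each run is itself a block, and its pieces have depth
at most $d-1$.

Consider a run $[b,c)$ of level $t$. Call one of its pieces \emph{singular} if
its depth is $d-1$ and its scale satisfies $\rho\le\beta^3\lambda(b,c)/100$. For
each singular piece, fix a chain $(j_1,\dots,j_d;k)$ with $j_1=b$ as in
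Lemma~\ref{l:count}\ref{c:1}, and let $\omega_1,\dots,\omega_d$ be its
directions. We claim that
\begin{align}
f(z)\le t/8\quad&\Rightarrow\quad\|z-x_b\|\ge33\rho/\beta^2,\label{e:far}\\
\max\{f(z),t\}\le\tau\quad&\Rightarrow\quad
\scal{\omega_i}{z-x_b}\le4\rho\tau/(\beta t)\quad\text{for all $i$.}
\label{e:wall}
\end{align}
For \eqref{e:far}, sum Fact~\ref{f:basic}\ref{f:2} over $[b,c)$, first for the
point $x_b$ and then for $z$. This gives
\[
\beta^2\lambda(b,c)^2\le\|x_c-x_b\|^2\le3\sum_{b\le l<c}r_l^2\le6\|z-x_b\|^2,
\]
and it remains to use $\lambda(b,c)\ge100\rho/\beta^3$. For \eqref{e:wall}, let
$l\in[b,k)$. Since $\lambda(b,k)\le2\rho$, Fact~\ref{f:basic}\ref{f:1} gives
\[
\scal{n_l}{z-x_b}\le(2\tau/t-1)r_l+\|x_l-x_b\|\le4\rho\tau/t.
\]
Multiply by $r_l$, sum over $[j_i,k)$, and use \eqref{e:drift}.

Partition the unit sphere into $O(1)$ cells of diameter at most $\beta/4$. Label
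each singular piece by the integer $\lfloor\log_2(\rho/t)\rfloor$ and by the
ordered list of cells containing $\omega_1,\dots,\omega_d$. Since
$\eps/L\le\rho/t\le1/(\eps^2L)$, there are $O(\ell)$ labels.

Suppose that two singular pieces, with data $(b,t,\rho,\omega_i)$ and
$(b',t',\rho',\omega_i')$, have the same label and that $t'\le t/8$. Put
$y=x_{b'}-x_b$. Applying \eqref{e:wall} with $\tau=t$ to both pieces, we get
\[
\scal{\omega_i}y\le4\rho/\beta\quad\text{and}\quad
\scal{\omega_i'}{-y}\le4\rho't/(\beta t')\le8\rho/\beta.
\]
Hence $|\scal{\omega_i}y|\le8\rho/\beta+\beta\|y\|/4$ for all $i$. Now
\eqref{e:frame} yields $\|y\|\le32\rho/\beta^2$, which contradicts
\eqref{e:far}.

The singular pieces with a given label therefore lie in at most three
consecutive maximal blocks, and thus in $O(1)$ runs. Within one run their scales
differ by a factor of at most $2$, so there are $O(1)$ of them by
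\eqref{e:scales}. Altogether, there are $O(\ell)$ singular pieces. By
\eqref{e:scales} again, each run has only $O(1)$ pieces with
$\rho>\beta^3\lambda(b,c)/100$.

Thus $O(\ell)$ pieces have depth $d-1$. The other $O(\ell^2)$ pieces, which occur
only if $d\ge2$, have depth at most $d-2$. Each piece accounts for its own
elements and one more index, so Lemma~\ref{l:count}\ref{c:3} gives
$N=O(\ell^d)$.
\end{proof}

\begin{corollary}
For every $d$ there is $b>0$ such that every orbit of every $f\colon\RR^d\to\RR$
with the decreasing property satisfies
$f(x_k)\le2LR\cdot2^{-(k/b)^{1/d}}$ for all $k$.
\end{corollary}
\begin{proof}
Let $b$ be the constant in Theorem~\ref{t:upper}. If $k>b$, choose $\eps$ with
$b\ell^d=k$. If $k\le b$, use $f(x_k)\le f(x_0)\le LR$.
\end{proof}

\section{The lower bound in Theorem~\ref{t:main}}\label{s:lower}

We construct a function with an orbit that behaves like a counter with $d$
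digits. Each new variable needs $M$ steps to escape from a steep wall, and the
next step in the old variables throws it back to the wall. The difficulty is to
keep the decreasing property at all points and for all subgradients. For this
reason the induction uses a form of the property that tolerates small errors.

For a convex function $F\colon\RR^m\to\RR$ and $0\ne s\in\partial F(y)$, put
\begin{equation}
T_F(y,s)=y-\frac{\max\{F(y),1\}}{\|s\|^2}\,s.
\end{equation}

\begin{definition}
Let $\kappa\ge10$, $0<\sigma\le1/10$ and $n\ge1$. A convex function
$F\colon\RR^m\to\RR$ is a \emph{$(\kappa,\sigma,n)$-staircase} if the following
hold:
\begin{enumerate}[label={\rm(S\arabic*)}]
\item\label{S1} $F$ is $\kappa$-Lipschitz and
$\{F\le3+\sigma\}\subseteq\ball(0;\kappa)$.
\item\label{S2} If $-\sigma\le F(y)\le3+\sigma$ and $s\in\partial F(y)$, then
$\|s\|\ge1/\kappa$ and $F(T_F(y,s))\le F(y)-1/\kappa$.
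\item\label{S3} There are nonempty sets $Y_0,\dots,Y_n$ such that, whenever
$j<n$, $d_{Y_j}(y)\le1/\kappa$ and $s\in\partial F(y)$,
\[
1+\sigma\le F(y)\le2-\sigma,\qquad T_F(y,s)\in Y_{j+1},\qquad
F(T_F(y,s))\le F(y)-\sigma.
\]
\end{enumerate}
\end{definition}

These conditions are preserved when $\kappa$ is enlarged.

\begin{lemma}\label{l:extend}
If there is a $(\kappa,\sigma,n)$-staircase on $\RR^d$, then $W_d(\eps)\ge n$ for
all $\eps\le1/(2\kappa^2)$.
\end{lemma}
\begin{proof}
Let $F$ be the staircase. It attains its minimum by \ref{S1}, and
$\min F<-\sigma$ by \ref{S2} and \ref{S3}. Put $K=\{F\le3\}$ and
$f=(F+\iota_K)\,\Box\,\kappa\|\cdot\|$. Then $f$ is convex and
$\kappa$-Lipschitz. It equals $F$ on $K$ and $3+\kappa d_K$ outside $K$.

Let $f(z)>0$, let $u\in\partial f(z)$, and put $z'=z-f(z)u/\|u\|^2$. If
$f(z)<3$, then $u\in\partial F(z)$ and $z'\in[z,T_F(z,u)]$, so $f(z')\le f(z)$ by
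\ref{S2}. If $f(z)\ge3$, put $p=P_Kz$. Then $F(p)=3$ and the infimal convolution
is attained at $p$. Hence $u$ lies in $\partial(\kappa\|\cdot\|)(z-p)$ and in
$\partial(F+\iota_K)(p)$. The first inclusion gives $z'=p-3u/\|u\|^2$. Since the
normal cone to $K$ at $p$ is generated by $\partial F(p)$, the second gives
$u=\mu s$ with $\mu\ge1$ and $s\in\partial F(p)$. Thus
$z'\in[p,T_F(p,s)]\subseteq K$. So $f$ has the decreasing property.

By \ref{S3}, every orbit starting in $Y_0$ satisfies $x_j\in Y_j$ and $f(x_j)>1$
for $j<n$. With $L=\kappa$ and $R\le2\kappa$ we have $\eps LR\le1$, and hence
$N\ge n$.
\end{proof}

We now describe the wall. Take an integer $M\ge2$ and numbers $B\ge100M$,
$0<\delta\le1/100$ and $H\ge1$. Put
\begin{equation}
\rho_i=\tfrac14\delta B^{i-M}\quad(0\le i\le M),\qquad b=4\rho_{M-1}.
\end{equation}
Let $\psi\colon\RR\to\RR$ be the convex piecewise linear function that vanishes
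on $[b,H]$ and satisfies
\begin{equation}
\psi'(x)=\begin{cases}
-1/\rho_1,&\text{if $x<4\rho_0$;}\\
-1/\rho_i,&\text{if $4\rho_{i-2}<x<4\rho_{i-1}$ and $2\le i\le M$;}\\
1/\rho_1,&\text{if $x>H$.}
\end{cases}
\end{equation}
Put $I_0=[-\rho_0/2,\rho_0/2]$ and $I_i=[\rho_i/2,5\rho_i/2]$ for $1\le i\le M$.

\begin{lemma}\label{l:psi}
The function $\psi$ has the following properties:
\begin{enumerate}
\item\label{P1} $0\le\psi\le5M/B$ on $[-\rho_0,H]$.
\item\label{P2} If $x\le b$ and $\gamma\in\partial\psi(x)$, then
$x^+|\gamma|\le4/B$.
\item\label{P3} If $i<M$ and $d_{I_i}(x)\le\rho_0/4$, then
$\psi'(x)=-1/\rho_{i+1}$. If also $0.9\rho_{i+1}\le x'-x\le2.1\rho_{i+1}$, then
$x'\in I_{i+1}$ and $\psi(x')\le\psi(x)-1/B$.
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{P1}: Each of the $M$ linear parts of $\psi$ on $[-\rho_0,b]$ contributes at
most $5/B$.
\ref{P2}: For some $i\in\{1,\dots,M\}$ we have $x\le4\rho_{i-1}$ and
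$|\gamma|\le1/\rho_i$.
\ref{P3}: We have $-\rho_0\le x\le3\rho_i$, and $x\ge\rho_i/4$ if $i\ge1$. This
gives the slope and $x'\in I_{i+1}$. Finally,
$[3\rho_i,4\rho_i]\subseteq[x,x']$, and $\psi$ drops by $1/B$ on the former
interval.
\end{proof}

\begin{lemma}\label{l:base}
Let $M\ge2$ and $B=100M$. Then there is a $(1600B^M,1/B,M)$-staircase on $\RR$.
\end{lemma}
\begin{proof}
Take $\delta=1/100$ and $H=50$, so that $\kappa=1600B^M=4/\rho_0$. Put
\[
F(y)=\tfrac32+\psi(y)+|y-10|-10.
\]
Then \ref{S1} is clear, and the points in \ref{S2} lie in $[-2,2]\cup[18,22]$.
From $[18,22]$, the step lowers $F$ by at least $1$. From $[-2,2]$, it moves to
the right by a distance between $1/\kappa$ and $4$, within a region where all
slopes are at most $-1$. This proves \ref{S2}. If $i<M$ and
$d_{I_i}(y)\le1/\kappa$, then $1.4\le F(y)\le1.6$ and $F'(y)=-1-1/\rho_{i+1}$. So
\ref{S3} holds with $Y_i=I_i$ by Lemma~\ref{l:psi}\ref{P3}.
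\end{proof}

\begin{proposition}[adding a variable]\label{p:step}
Let $F$ be a $(\kappa,\sigma,n)$-staircase on $\RR^m$, let $M\ge2$, put
$B=100M/\sigma$, and suppose that $\kappa\ge B^M$. Then there is a
$\big(\kappa^{400},1/(2B),(M+1)n\big)$-staircase on $\RR\times\RR^m$.
\end{proposition}
\begin{proof}
Note that $\kappa\ge10^6$ and $\sigma\ge1/\kappa$. Put
\[
\sigma'=1/(2B),\qquad\eta=\kappa^{-30},\qquad\delta=\eta^6,\qquad H=5\kappa,
\qquad U=\ball(0;5\kappa)\subseteq\RR^m,
\]
and let $\psi$ be the corresponding wall. Then $\rho_0\ge\delta/(4\kappa)$, and
$\psi\le\sigma/20$ on $[-\rho_0,H]$.

\medskip\noindent\emph{Step 1: smoothing.}
Let $Q$ be the convex function with $Q(0)=0$ and $\nabla Q=P_U$, and put
\[
\Phi=\big(F\,\Box\,\tfrac1{2\eta}\|\cdot\|^2\big)+\eta Q.
\]
Then $\Phi$ is convex and $2\kappa$-Lipschitz, $\nabla\Phi$ is
$(2/\eta)$-Lipschitz, and $\Phi\ge F-\kappa^2\eta$. On $U$, the function $\Phi$
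is $\eta$-strongly convex and $|\Phi-F|\le13\kappa^2\eta$. With each $y$ we
associate its proximal point $p=(\operatorname{Id}+\eta\partial F)^{-1}y$ and the
vector $s=(y-p)/\eta$. They satisfy
\begin{equation}\label{e:prox}
s\in\partial F(p),\qquad\|p-y\|\le\kappa\eta,\qquad
\|\nabla\Phi(y)-s\|\le5\kappa\eta.
\end{equation}

\medskip\noindent\emph{Step 2: the new function.}
Let $\Omega$ be the set of points at distance at most $1/(2\kappa)$ from
$Y_0\cup\dots\cup Y_{n-1}$. It is a compact subset of $\ball(0;\kappa)$. By
\ref{S2}, \ref{S3} and \eqref{e:prox}, we have $\Phi\ge1+\sigma/2$ and
$\|\nabla\Phi\|\ge1/(2\kappa)$ on $\Omega$. For $q\in\Omega$ put
$w(q)=\|\nabla\Phi(q)\|^2/\Phi(q)$, so that $0<w(q)\le4\kappa^2$. Define
$h\colon\RR\to\RR$ by $h(0)=0$ and $h'(x)=\min\{x^+,\delta\}$, and set
\begin{align}
E(x,y)&=\max\Big\{\Phi(y),\ \max_{q\in\Omega}
\big(\Phi(q)+\scal{\nabla\Phi(q)}{y-q}+w(q)h(x)\big)\Big\},\\
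f(x,y)&=E(x,y)+\psi(x).
\end{align}
The function $E$ is convex, $3\kappa$-Lipschitz, and nondecreasing in $x$ with
slope at most $4\kappa^2\delta$. Its subdifferential is the convex hull of the
gradients of the active terms.

Suppose that $x\le10\kappa$, $y\in U$ and $(\xi,u)\in\partial E(x,y)$. Then
$0\le E(x,y)-\Phi(y)\le40\kappa^3\delta$. If $q\in\Omega$ is active, then strong
convexity gives $\frac\eta2\|y-q\|^2\le w(q)h(x)\le40\kappa^3\delta$.
Consequently,
\begin{equation}\label{e:active}
\|y-q\|\le\eta^2\ \text{ for all active $q$},\qquad
\|u-\nabla\Phi(y)\|\le2\eta,\qquad|E(x,y)-F(y)|\le14\kappa^2\eta.
\end{equation}
For any $q\in\Omega$ with $\|y-q\|\le2\eta^2$, we get
$\|u-\nabla\Phi(q)\|\le6\eta$ and $|E(x,y)-\Phi(q)|\le\eta$. For such $q$, it
follows that
\begin{equation}\label{e:weight}
E(x,y)\ge1\quad\text{and}\quad
\Big|\frac{w(q)E(x,y)}{\|u\|^2}-1\Big|\le\kappa^{-20}.
\end{equation}

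\medskip\noindent\emph{Step 3: $f$ satisfies \ref{S1}.}
The Lipschitz constant of $f$ is at most $3\kappa+1/\rho_1\le\kappa^{182}$. Let
$f(x,y)\le3+\sigma'$. Then $F(y)\le3+\sigma/2$, so $\|y\|\le\kappa$. Comparison
with a point of $Y_0$ gives $F(y)\ge1-2\kappa^2$. Hence $\psi(x)\le3\kappa^2$,
and so $-1\le x\le H+1$.

\medskip\noindent\emph{Step 4: $f$ satisfies \ref{S2}.}
Let $-\sigma'\le f(x,y)\le3+\sigma'$ and $(g,u)\in\partial f(x,y)$. Write
$g=\xi+\gamma$, where $(\xi,u)\in\partial E(x,y)$ and
$\gamma\in\partial\psi(x)$. We shall see that $\|(g,u)\|\ge1/(2\kappa)$ in all
cases. The step leads to
\[
(x',y')=(x-tg,\,y-tu),\quad\text{where}\quad
t=\frac{\max\{f(x,y),1\}}{g^2+\|u\|^2}\ge\kappa^{-364}.
\]
It suffices to show that it lowers $f$ by at least
$\min\{\sigma/40,\,t/(60\kappa^3)\}$.

Suppose first that $\psi(x)\ge\sigma/10$. Then $x\notin[-\rho_0,H]$ and
$|\gamma|=1/\rho_1$, while $\|(\xi,u)\|\le3\kappa$. The step has length at most
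$4\rho_1$, and it moves $x$ towards $[b,H]$ by at least $\rho_1/2$. Thus
$\psi(x')\le\max\{\psi(x)-1/2,\sigma/20\}$, and $E$ changes by at most
$12\kappa\rho_1$. So $f$ drops by at least $\sigma/40$.

From now on, let $\psi(x)<\sigma/10$. Then $-\sigma\le F(p)\le3+\sigma$, so
\ref{S2} for $F$ applies to $(p,s)$. As $\|u-s\|\le6\kappa\eta$, we have
$\|u\|\ge0.9/\kappa$. The step thus has length at most $4\kappa$, so
$x'\le10\kappa$ and $y'\in U$. Put
\[
\tau=\frac{\max\{E(x,y),1\}}{\|u\|^2}\le15\kappa^2,\qquad
\Delta=F(p)-F(T_F(p,s))\ge1/\kappa.
\]
The distance between $u/\|u\|^2$ and $s/\|s\|^2$ is
$\|u-s\|/(\|u\|\|s\|)\le12\kappa^3\eta$, and $|E(x,y)-F(p)|\le15\kappa^2\eta$.
Therefore
\begin{equation}\label{e:shadow}
\|y-\tau u-T_F(p,s)\|\le\kappa^{-26}.
\end{equation}
In particular $y-\tau u\in U$, and \eqref{e:active} gives
$E(x,y-\tau u)\le E(x,y)-\Delta/2$. We also have $t\le\tau$. This is clear if
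$\psi(x)=0$, and otherwise it holds because $|g|\ge1/\delta$. By convexity,
\begin{equation}\label{e:ygain}
E(x,y')\le E(x,y)-\frac{t\Delta}{2\tau}\le E(x,y)-\frac t{30\kappa^3}.
\end{equation}
It remains to account for the move from $x$ to $x'$. There is nothing to do if
$g=0$.

\emph{Case 1: $g>0$.} Then $x\ge b$ and $E(x',y')\le E(x,y')$. If $x\ge H$, then
$b\le x'\le x$, so $\psi(x')\le\psi(x)$ and we are done. If $b\le x<H$, then
$\psi(x)=0$ and $0<g\le\xi$, so some $q\in\Omega$ is active. Hence $p$ is within
$1/\kappa$ of some $Y_j$ with $j<n$, and $\Delta\ge\sigma$. Since
$g\le4\kappa^2\delta\le\|u\|$, we have $t\ge\tau/2$. By \eqref{e:weight},
\[
tg\le\tau\xi\le(1+\kappa^{-20})\min\{x,\delta\}.
\]
Thus $x'\ge-\kappa^{-20}\delta\ge-\rho_0$ and $\psi(x')\le\sigma/20$. By
\eqref{e:ygain}, $f$ drops by at least $\sigma/4-\sigma/20=\sigma/5$.

\emph{Case 2: $g<0$.} Then $x\le b$, $|g|\le|\gamma|$ and $x\le x'\le H$, so
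$\psi(x')\le\psi(x)$. If $|g|\le\eta^{-3}$, then
$E(x',y')-E(x,y')\le4\kappa^2\delta t|g|\le4\kappa^2\eta^3t$, and
\eqref{e:ygain} suffices.

Let $|g|>\eta^{-3}$. Then $t\le4\eta^6$ and $\|y'-y\|\le\eta^2$. By
\eqref{e:active}, any $(\xi',u')\in\partial E(x,y')$ satisfies
$\|u'-u\|\le6\eta$. Hence
\begin{equation}\label{e:fine}
E(x,y')\le E(x,y)-t\scal{u'}u\le E(x,y)-0.9\,t\|u\|^2.
\end{equation}
If $E(x',y')=\Phi(y')$, then $E(x',y')\le E(x,y')$. Otherwise some $q\in\Omega$
is active at $(x',y')$. Then $\|y-q\|\le2\eta^2$, so \eqref{e:weight} applies, and
$1\le f(x,y)\le1.01E(x,y)$. Using Lemma~\ref{l:psi}\ref{P2}, we obtain
\begin{align*}
E(x',y')-E(x,y')&\le w(q)\big(h(x')-h(x)\big)
\le w(q)\big(x^+t|g|+\tfrac12t^2g^2\big)\\
&\le w(q)\,t\big(4/B+\tfrac12f(x,y)\big)\le0.6\,t\|u\|^2.
\end{align*}
In either event, \eqref{e:fine} shows that $f$ drops by at least
$0.3\,t\|u\|^2\ge t/(60\kappa^3)$.

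\medskip\noindent\emph{Step 5: $f$ satisfies \ref{S3}.}
We use the sets
\[
Z_{j,i}=I_i\times\menge{y}{d_{Y_j}(y)\le(i+1)\kappa^{-3}}
\qquad(0\le j<n,\ 0\le i\le M)
\]
in lexicographic order, followed by $Z_{n,0}$, which is given by the same
formula. Let $j<n$, let $(x,y)$ be within $\kappa^{-400}$ of $Z_{j,i}$, and keep
the notation of Step~4. Then $d_{I_i}(x)\le\rho_0/4$, $y\in\Omega$ and
$\psi(x)\le\sigma/20$. Thus $1+\sigma/2\le f(x,y)\le2-\sigma/2$.

Suppose that $i<M$. Then $\gamma=-1/\rho_{i+1}$, while $\|(\xi,u)\|\le3\kappa$.
So $0.9\rho_{i+1}\le x'-x\le2.1\rho_{i+1}$, and the whole step has length at most
$\delta$. By Lemma~\ref{l:psi}\ref{P3}, $(x',y')\in Z_{j,i+1}$ and $f$ drops by
at least $1/B-3\kappa\delta\ge\sigma'$.

Suppose that $i=M$. Then $b<x<\delta$, so $\psi(x)=\gamma=0$ and $h'(x)=x$. The
choice $q=y$ shows that the term $\Phi(y)$ is not active. Hence $g=\xi$ is a
convex combination of numbers $w(q)x$ with $q$ active, and \eqref{e:weight} gives
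$|\tau g-x|\le\kappa^{-20}x$. Moreover,
$t/\tau=(1+g^2/\|u\|^2)^{-1}\ge1-\delta$. Together with \eqref{e:shadow}, this
yields
\[
|x'|\le2\kappa^{-20}\delta\le\rho_0/2\quad\text{and}\quad
\|y'-T_F(p,s)\|\le\kappa^{-3}.
\]
Since $d_{Y_j}(p)\le1/\kappa$, we have $T_F(p,s)\in Y_{j+1}$, and so
$(x',y')\in Z_{j+1,0}$. By Case~1 of Step~4, $f$ drops by at least
$\sigma/5\ge\sigma'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
The upper bound is Theorem~\ref{t:upper}. For the lower bound, let $M\ge2$, take
the staircase of Lemma~\ref{l:base}, and enlarge its first parameter to
$\kappa_1=1600(200M)^{dM}$. Apply Proposition~\ref{p:step} $d-1$ times. Each
application divides $\sigma$ by $200M$. Hence all values of $B$ are at most
$(200M)^d$, and the condition $\kappa\ge B^M$ holds throughout. We arrive at a
staircase on $\RR^d$ with $n\ge M^d$ and
\[
\log\kappa=400^{d-1}\log\kappa_1=O(M\log M).
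\]
For small $\eps$, choose the largest $M$ with $2\kappa^2\le1/\eps$. It is at
least a positive multiple, depending only on $d$, of
$\log(1/\eps)/\log\log(1/\eps)$. Lemma~\ref{l:extend} gives $W_d(\eps)\ge M^d$.
\end{proof}

\begin{remark}
Theorem~\ref{t:main} determines the power of $\log(1/\eps)$. It leaves open the
power of $\log\log(1/\eps)$ and the best dependence of the constants on $d$. As
usual in worst-case bounds, the function constructed above depends on $\eps$.
\end{remark}

\section{Seminorms}\label{s:norms}

We return to an arbitrary Hilbert space $X$. For seminorms, the decreasing
property implies an error bound with a universal constant.

\begin{theorem}\label{t:norm}
Suppose that $f$ is a seminorm with the decreasing property, and let $L_f$ be its
least Lipschitz constant. Then:
\begin{enumerate}
\item\label{n:1} $\tfrac14L_fd_C\le f\le L_fd_C$.
\item\label{n:2} $d_C(y)\le\tfrac{\sqrt8}{3}\,d_C(x)$ for all $x\in X$ and
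$y\in\GG x$.
\end{enumerate}
\end{theorem}
\begin{proof}
Here $C$ is a closed subspace, and $f$ is the support function of the symmetric
closed convex set $S=\partial f(0)\subseteq C^\perp$. Let $s\in S$. We claim that
$S$ contains every $q\in C^\perp$ with $\|q-s/4\|<\|s\|/4$.

Suppose that such a point $q$ is not in $S$, and put $u=P_Sq$ and $z=q-u$. Then
$0\ne z\in C^\perp$, so $f(z)>0$, and $u\in\partial f(z)$. For
$z'=z-f(z)u/\|u\|^2$, the decreasing property gives
\[
-f(z)\le-f(z')\le\scal s{z'}\le f(z)-f(z)\scal su/\|u\|^2.
\]
Thus $\scal su\le2\|u\|^2$, that is, $\|u-s/4\|\ge\|s\|/4$. On the other hand,
$s/4\in S$ implies $\|u-s/4\|\le\|q-s/4\|$. This contradiction proves the claim,
and therefore
\begin{equation}\label{e:support}
(\forall s\in S)(\forall x\in X)\quad
f(x)\ge\tfrac14\scal sx+\tfrac14\|s\|d_C(x).
\end{equation}

\ref{n:1}: Average \eqref{e:support} for $s$ and $-s$, and use
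$L_f=\sup_{s\in S}\|s\|$. The upper estimate is clear.

\ref{n:2}: Let $x\notin C$ and $s\in\partial f(x)$. Then $s\in S$ and
$\scal sx=f(x)$, so \eqref{e:support} gives $f(x)/\|s\|\ge d_C(x)/3$. As in
Fact~\ref{f:basic}\ref{f:2}, the corresponding $y\in\GG x$ satisfies
$d_C^2(y)\le d_C^2(x)-f^2(x)/\|s\|^2\le\frac89d_C^2(x)$.
\end{proof}

\begin{example}
The norm $\|\cdot\|_\infty$ on $\RR^d$ has the decreasing property if and only if
$d\le9$. For $d=9$, the constant in Theorem~\ref{t:norm}\ref{n:2} is attained.
\end{example}
\begin{proof}
For $x=(1,\dots,1)$, the point $y=(0,1,\dots,1)$ lies in $\GG x$, and
$\|y\|^2/\|x\|^2=1-1/d$. By Theorem~\ref{t:norm}, the decreasing property forces
$d\le9$, and $d=9$ gives equality.

Conversely, let $d\le9$. By symmetry and scaling, it suffices to consider $x\ge0$
with $\|x\|_\infty=1$. A subgradient $s$ at $x$ is a probability vector supported
on $\menge{i}{x_i=1}$. The step replaces these coordinates by $1-s_i/\|s\|^2$ and
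keeps the others. The new coordinates lie in $[-1,1]$ because, by the
Cauchy--Schwarz inequality,
\[
2\|s\|^2-s_i\ge2s_i^2+\tfrac14(1-s_i)^2-s_i=\tfrac14(3s_i-1)^2\ge0.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{BC} H.H.\ Bauschke and P.L.\ Combettes, \emph{Convex Analysis and
Monotone Operator Theory in Hilbert Spaces}, Springer, 2011.

\bibitem{BWWX} H.H.\ Bauschke, C.\ Wang, X.\ Wang, and J.\ Xu, On subgradient
projectors, \emph{SIAM Journal on Optimization} 25 (2015), 1064--1082. Section
numbers refer to the version of March 2014, arXiv:1403.7135.

\bibitem{BWWX2} H.H.\ Bauschke, C.\ Wang, X.\ Wang, and J.\ Xu, Subgradient
projectors: extensions, theory, and characterizations, \emph{Set-Valued and
Variational Analysis} 26 (2018), 1009--1078.

\bibitem{DKNV} D.\ Dadush, Z.K.\ Koh, B.\ Natura, and L.A.\ V\'egh, An
accelerated Newton--Dinkelbach method and its application to two variables per
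inequality systems, arXiv:2004.08634.

\bibitem{Goffin} J.-L.\ Goffin, The relaxation method for solving systems of
linear inequalities, \emph{Mathematics of Operations Research} 5 (1980),
388--414.

\bibitem{He} C.\ He, W.\ Gao, B.\ Jiang, M.\ Udell, and S.\ Zhang, New results on
the Polyak stepsize: tight convergence analysis and universal function classes,
arXiv:2512.06231.

\bibitem{HUL} J.-B.\ Hiriart-Urruty and C.\ Lemar\'echal, \emph{Fundamentals of
Convex Analysis}, Springer, 2001.

\bibitem{John} F.\ John, Extremum problems with inequalities as subsidiary
conditions, in \emph{Studies and Essays Presented to R.~Courant on his 60th
Birthday}, Interscience, 1948, 187--204.

\bibitem{MP} P.\ Manselli and C.\ Pucci, Maximum length of steepest descent
curves for quasi-convex functions, \emph{Geometriae Dedicata} 38 (1991),
211--227.

\bibitem{Pauwels} B.\ Pauwels, \emph{Subgradient Projection Operators}, master's
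thesis, Universit\'e Pierre et Marie Curie, 2012, arXiv:1403.7237.

\bibitem{Polyak} B.T.\ Polyak, Minimization of unsmooth functionals, \emph{USSR
Computational Mathematics and Mathematical Physics} 9 (1969), 14--29.

\bibitem{Radzik} T.\ Radzik, Fractional combinatorial optimization, in
\emph{Handbook of Combinatorial Optimization}, vol.~1, Kluwer, 1998, 429--478.

\bibitem{Wang} A.L.\ Wang, Optimal subgradient methods for Lipschitz convex
optimization with error bounds, arXiv:2512.13863.

\end{thebibliography}

\end{document}
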